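# Comparing a Fixed Number of Balls Barely Improves the Nestled Ball Test in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed infeasible system of linear inequalities, Drezner's nestled ball test stops the relaxation method in $O(R)$ iterations instead of $\Theta(R^2)$, where $R$ is the initial radius. We ask what can be gained by comparing any $s$ of the balls that the method generates. With $s=2$, the method always stops in $o(R)$ iterations. Our main result is that little more is possible in the worst case. For every $s$, every $\eta>0$ and every rational over-relaxation parameter $0\le\alpha<1$, we construct one infeasible integer system on which the $s$-ball test needs $\Omega(R/(\log R)^\eta)$ iterations. The dimension depends on $s$, $\eta$ and $\alpha$, and we show that it must grow with $s$ and $1/\eta$. All results assume exact arithmetic and steps on a single most violated constraint.

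## Introduction

The relaxation method [1,13] generates a sequence of balls, each containing every solution that lies in the initial ball. Drezner [6,7] showed that there is no such solution once the current ball lies strictly inside the initial one. It is natural to strengthen this test by comparing all pairs of balls, or all triples, and so on.

We study these tests on a fixed infeasible system as the initial radius $R$ grows, which is the situation when the bounds on the variables are loose. Theorem 1 shows that pairs always improve the $O(R)$ bound, and that they gain a power of $R$ under a rank condition. Theorem 2 shows that, in the worst case over systems, a fixed number of balls does not gain even a fixed power of $\log R$.

The known lower bounds for the relaxation method, due to Goffin [8] and Telgen [14], use families of increasingly ill-conditioned systems. In our example the system is fixed, and so is every condition number. The iterates are then bounded [4,11], and the difficulty is to keep them from ever returning too close to an earlier iterate. We know of no earlier lower bound of this kind.

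The construction makes the method run a clock and record the time in its own coordinates. It borrows three ideas. Moore [12] encoded tapes in real variables. Kruglikov and Rypdal [10] showed that a contracting map can have complicated behavior in the *direction* of a shrinking vector. Borodin and Kopecká [5] used such directions to obtain remotest projections whose order never becomes cyclic, although their iterates converge. For a use of the nestled ball principle in convex optimization, see Kiwiel [9].

## The Relaxation Method and Its Balls

Consider a system in $n$ variables with nonzero rows:

$$a_i^Tx\le b_i\quad\text{for } i=1,\dots,m. \tag{1}$$

Fix $0\le\alpha<1$ and let $\omega=1+\alpha$. The method finally adopted in [6] is the following, with $\alpha=0.8$. We place the origin at the starting point.

Step 1: Scale the constraints so that $\|a_i\|=1$, and let $\theta_i(x)=a_i^Tx-b_i$. Set $x_0=0$, $R_0=R$, $k=0$.

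Step 2: Let $r(k)$ maximize $\theta_i(x_k)$, and call the maximum $\theta^{(k)}$. Stop if $\theta^{(k)}\le0$.

Step 3: Set $x_{k+1}=x_k-\omega\theta^{(k)}a_{r(k)}$ and $R_{k+1}^2=R_k^2-(1-\alpha^2)(\theta^{(k)})^2$. Increase $k$ and return to Step 2.

Ties may be broken in any way that does not depend on $R$.

Let $\pi_k(z)=\|z-x_k\|^2-R_k^2$, so that the $k$th ball is $\{z:\pi_k(z)\le0\}$. Expanding the square gives

$$\pi_{k+1}(z)-\pi_k(z)=2\omega\,\theta^{(k)}\theta_{r(k)}(z). \tag{2}$$

Hence, for any $k_1\le\dots\le k_s$, a solution $z$ in the initial ball satisfies

$$0\ge\pi_{k_1}(z)\ge\dots\ge\pi_{k_s}(z). \tag{3}$$

The **$s$-ball test** stops at the first $N$ for which there are indices $k_1\le\dots\le k_s\le N$ such that no $z\in\mathbb R^n$ satisfies (3). Call this time $T_s(R)$. We charge nothing for finding the indices.

Thus $T_1$ is the first $N$ with $R_N^2<0$. Drezner's stopping time $T_D$ is the first $N$ with $R_N^2<0$ or $R>R_N+\|x_N\|$. The next lemma is his principle, applied to an arbitrary pair of balls.

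**Lemma 1:**

If $j<k<T_2(R)$, then $\|x_k-x_j\|\ge R_j-R_k$. In particular, $T_2\le T_D\le T_1$.

**Proof:**

Take $z$ with $0\ge\pi_j(z)\ge\pi_k(z)$. It lies in both balls, so

$$R_j^2-R_k^2\le\|z-x_j\|^2-\|z-x_k\|^2\le\|x_k-x_j\|\,(R_j+R_k).$$

Divide by $R_j+R_k>0$. ∎

## What Can Be Gained

From now on $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system and on $\alpha$, but not on $R$ or on the iteration.

We use Meshulam's theorem [11], in the form given in [4, Fact 1.1]. In finite dimension, every sequence of relaxed projections onto members of a finite family of affine subspaces is bounded, provided the relaxation factors lie in a fixed interval $[0,\bar\omega]$ with $\bar\omega<2$.

Suppose (1) is infeasible. Then $\max_i\theta_i$ has a positive minimum, and the iterates are bounded, so $c\le\theta^{(k)}\le C$. Since $R_j+R_k\le2R$, Lemma 1 gives

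$$\|x_k-x_j\|\ge c\,(k-j)/R\quad\text{for } j<k<T_2(R). \tag{4}$$

**Theorem 1:**

Fix an infeasible system (1) and $0\le\alpha<1$, and let $R\to\infty$.

(a) $T_1=\Theta(R^2)$, $T_D=O(R)$, and $T_{2n+2}=O(1)$.

(b) $T_2=o(R)$. Moreover, $T_2\le CR/(\log R)^{1/n}$ for an unbounded set of radii $R$.

(c) If every infeasible subsystem has the same coefficient rank as (1), then $T_2=O(R^{1-\gamma})$ for some $\gamma>0$ that depends on the system and on $\alpha$.

Part (a) is routine and is included for comparison.

**Proof:**

(a) The first claim follows from $c\le\theta^{(k)}\le C$. Before time $T_D$ we have $ck/R\le R-R_k\le\|x_k\|\le C$, which gives the second.

Fix one solution of each feasible subsystem. By (2), while the method uses only that subsystem, its squared distance to this solution drops by at least $c$ per iteration. Since the iterates are bounded, there is a $J$ such that any $J$ consecutive iterations use an infeasible subsystem.

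By Helly's theorem, some $n+1$ or fewer of the first $J$ constraints used are inconsistent. For each of them, put its indices $k$ and $k+1$ into (3). By (2), no $z$ then satisfies (3).

(b) Suppose that $N=T_2(R)-1\ge\delta R$ for some $\delta>0$ and arbitrarily large $R$. Choose infinitely many such $N$, each at least twice the one before. By (4), the points $x_N$ are at mutual distances at least $c\delta/2$. This contradicts boundedness.

Next suppose that $T_2(R)>AR/(\log_2R)^{1/n}$ for all large $R$. Let $N_i=\lfloor A2^i/i^{1/n}\rfloor$. For large $i<i'$ we have $N_{i'}-N_i\ge N_{i'}/3$. Apply (4) with $R=2^{i'}$. For large $I$, it shows that the points $x_{N_i}$ with $I<i\le2I$ are at mutual distances at least $cAI^{-1/n}$. These $I$ points lie in a fixed ball, so a comparison of volumes gives $A\le C$.

(c) The map $y\mapsto y-\omega(a_i^Ty)a_i$ preserves the row space and shortens every vector that it does not fix. The rows used in $J$ consecutive iterations span the row space, so the product of their maps is a strict contraction on it. There are finitely many such products. Replacing $J$ by a multiple, we may assume that they all have norm at most $1/16$ on the row space.

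Call $hJ$ consecutive values of $r(k)$ a *word of depth $h$*. If the same word of depth $h$ leads up to both $x_j$ and $x_k$, then $\|x_j-x_k\|\le C16^{-h}$. By (4), two occurrences of this word among the indices $0,\dots,T_2-2$ are therefore shifted by less than

$$D_h=C'R\,16^{-h},$$

where $C'\ge1$ is a fixed constant.

For an interval $I$ of these indices, let $p(I,h)$ count the distinct words of depth $h$ in $I$. If $I$ contains such a word, then

$$H(I,h):=h^{-1}\log_2p(I,h)\in[0,\,J\log_2m].$$

Suppose $|I|\ge D_h$ and $D_{2h}\ge2hJ$. Then $I$ contains $4^h$ intervals of length $\lceil D_{2h}\rceil$, separated by gaps of the same length. No word of depth $2h$ occurs in two of them, and $p(I,2h)\le p(I,h)^2$. One of them, $I'$, therefore satisfies

$$|I'|\ge D_{2h},\qquad H(I',2h)\le H(I,h)-1.$$

Fix an integer $Q>J\log_2m$ and take $h=\lfloor2^{-Q-1}\log_{16}R\rfloor$. For large $R$ we have $D_{2^Qh}\ge\sqrt R\ge2^QhJ$. If $T_2-1\ge D_h$, we could repeat the last step $Q$ times and make $H$ negative. Hence $T_2-1<D_h=O(R^{1-\gamma})$ with $\gamma=2^{-Q-1}$. ∎

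The counting in (c) is in the spirit of the lower bound for priority encoding in [3]. The rank condition holds almost surely for the random inequalities of the infeasible test problems in [6], since every proper subset of their rows is independent.

## Running a Machine on the Relaxation Method

In this section and the next, $\alpha$ is rational.

### Projection Programs

A *projection program* is a finite directed graph in which each vertex has one or two outgoing arcs. Each arc $\varepsilon$ carries a function $L_\varepsilon(y)=g_\varepsilon^Ty-\beta_\varepsilon$ of a data vector $y$. The coefficients are rational and $\|g_\varepsilon\|=1$. Two arcs that leave the same vertex have orthogonal vectors $g_\varepsilon$.

A *move* follows the outgoing arc with the larger $|L_\varepsilon(y)|$ and replaces $y$ by $y-\omega L_\varepsilon(y)g_\varepsilon$. A run is *regular* if the choice of arc is never tied and $|L_\varepsilon(y)|\le0.1$ for all arcs at all times.

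**Lemma 2:**

For every projection program there is a rational system (1) on which the relaxation method reproduces each regular run, at four iterations per move, when started at the corresponding point. During a move along $\varepsilon$, the data change only in the direction $g_\varepsilon$.

**Proof:**

Add *control variables* $U_v,V_v$ for each vertex $v$, and $W_\varepsilon$ for each arc. Let $\kappa=1/\omega\in(\tfrac12,1]$. For each vertex $v$, and each arc $\varepsilon$ from $v$ to $v'$, impose

$$\sqrt2\,\big[(3U_v-4V_v-9)/5+5\kappa\big]\le0, \tag{5a}$$

$$(4V_v-3W_\varepsilon-16)/5\pm L_\varepsilon(y)+5\kappa\le0, \tag{5b}$$

$$W_\varepsilon-U_{v'}-3+6\kappa\le0. \tag{5c}$$

The factor $\sqrt2$ in (5a) serves only to give all gradients the length $\sqrt2$. The method therefore picks the largest left side and subtracts $\omega/2$ times that value times the gradient.

Start with $U_v=3$ and data $y$. Control variables that are not mentioned are zero. We claim that the next four iterations are as follows.

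1. Constraint (5a) for $v$ has value $5\sqrt2\kappa$. It leads to the point with $V_v=4$.
2. The constraints (5b) of the arcs leaving $v$ have values $5\kappa\pm L_\varepsilon(y)$. The largest belongs to the arc $\varepsilon$ that the program chooses. Let $\sigma$ be its sign, and let $\tau=(5+\omega|L_\varepsilon(y)|)/2\in[2.5,2.6]$. The new point has $V_v=4-0.8\tau$, $W_\varepsilon=0.6\tau$ and data $y-\sigma\tau g_\varepsilon$.
3. The other constraint (5b) of $\varepsilon$ has an orthogonal gradient, so its value is still $5\kappa-|L_\varepsilon(y)|$. We subtract $5-\tau$ times its gradient. This gives $W_\varepsilon=3$ and data $y-\omega L_\varepsilon(y)g_\varepsilon$.
4. Constraint (5c) for $\varepsilon$ has value $6\kappa$. It leads to $U_{v'}=3$.

If $L_\varepsilon(y)=0$, the two signs may be taken in either order.

Each constraint used has value at least $5\kappa-0.1$. The constraints not named in an iteration have values below $5\kappa-0.4$ at its start:

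- For (5a) we have $U=0$ and $V\ge0$, so the value is at most $\sqrt2(5\kappa-1.8)$.
- For (5c) we have $W\le1.56$ and $U\ge0$, so the value is at most $6\kappa-1.44$.
- For (5b) with $V=0$, the value is at most $5\kappa-3.2+0.1+2.6$.
- At the start of iteration 3, the constraint just used has value at most $0$. By orthogonality, those of a second arc from $v$ have value at most $5\kappa-0.64\tau+0.1$.

This proves the claim. ∎

### Tapes and Registers

By a *machine* we mean a multitape Turing machine with finitely many write-only *registers*, each holding a number in $[0,1]$. A step may *send* a constant $\beta$ to a register $w$, with the effect

$$w\leftarrow\lambda w+(1-\lambda)\beta. \tag{6}$$

The constants $\beta$ come from a finite set of rationals in $[0,1]$. The registers start at $0$, and the initial tape contents are finite.

**Lemma 3:**

There is a rational $\lambda\in(0,0.1]$, depending only on $\alpha$, such that every nonhalting machine is executed by a regular run of a projection program from a rational point. Each machine step is replaced by an acyclic piece of the graph. Each register, divided by 100, is a data coordinate that changes only while a constant is being sent to it.

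**Proof:**

*Contraction.* Let $g$ be a rational unit vector. We first show how to multiply $g^Ty-\beta$ by a constant in $(0,1)$ while fixing the components orthogonal to $g$.

If $\alpha>0$, two moves with this function multiply it by $\alpha^2$. If $\alpha=0$, take an auxiliary coordinate $\zeta=0$. A move with $(3(g^Ty-\beta)+4\zeta)/5$, followed by a move with $\zeta$, multiplies it by $16/25$ and restores $\zeta=0$. In both cases, repetition gives a factor $\lambda\le0.1$. This implements (6).

*Comparison.* In a plane with coordinates $y_1,y_2$, use a vertex whose arcs carry $y_1$ and $y_2$. Follow each arc by a move with the other function. The program learns whether $|y_1|>|y_2|$, and the plane is multiplied by $-\alpha$.

If $\alpha=0$, use the functions $(3y_i+4\zeta_i)/5$ instead, and then clear $\zeta_1$ and $\zeta_2$. The plane is multiplied by $16/25$. In both cases the line through $(y_1,y_2)$ is unchanged.

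*Stacks.* A binary stack is stored as such a line, passing through the first quadrant. Let $u_0=(4,3)/5$ and $u_1=(3,4)/5$. The line of $u_0$ represents an infinite stack of zeros. To push the symbol $i$, contract by $\lambda$ perpendicularly to $u_i$.

Before the push, the angle between the line and $u_i$ has tangent at most $4/3$. Afterwards its tangent is at most $2/15$. The angle between $u_i$ and the diagonal has tangent $1/7>2/15$. So the line stays in the quadrant, strictly on the same side of the diagonal as $u_i$, and a comparison reads the top symbol without a tie.

To pop the symbol $i$, contract along $u_i$. The two contractions together multiply the plane by $\lambda$, which restores the earlier line. A tape is a pair of stacks, with larger alphabets coded in blocks.

*Size.* Start each plane with a vector of length at most $0.01$. The planes and auxiliary coordinates never exceed this size, and the register coordinates stay in $[-0.01,0.02]$. Thus $|L_\varepsilon|\le0.1$ after every move. ∎

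## A Clock Made of Constraints

To defeat the test, we need a linear function of small norm that grows at least as fast as time across any given $s$ iterates. The machine below displays the time in its registers. A register is useless while it is being rewritten, so there are $s+1$ copies of each display. Fix integers $d\ge s\ge2$.

### Dials

Write $\lambda=p/q$ with positive integers $p,q$, and let $\rho=1/\lambda$. We count in the rational base $\rho$, as in [2].

A *dial of length $e$* has digits $\delta_0,\dots,\delta_{e-1}\in\{0,\dots,q-1\}$ and value $t=\sum\delta_i\rho^i$. It starts at zero. To advance it, add 1 to $\delta_0$. Whenever a digit is at least $q$, subtract $q$ from it and add $p$ to the next digit. This raises $t$ by one.

If a carry leaves the last digit, the dial *overflows* and is cleared. The number of values taken before overflow lies between $\rho^e$ and $q\rho^e$.

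To *display* the dial in a register, send $0$ a fixed number of times, and then send $\delta_0/q,\dots,\delta_{e-1}/q$. If that fixed number is large enough, (6) leaves the register at

$$\frac{1-\lambda}{p}\,\lambda^e\,(t+\xi)\quad\text{with } 0\le\xi\le\tfrac12. \tag{7}$$

Advancing and displaying each take $O(e)$ machine steps.

### The Machine

There are $d$ outer dials $t_1,\dots,t_d$ of length $f$, and $d$ inner dials $t_{d+1},\dots,t_{2d}$ of length $e$. Initially $e=f=1$. The *label* is $(f,t_1,\dots,t_{2d})$. There are $s+1$ *banks*, each with one register for each entry of the label.

The machine repeats the following *round* forever.

Step 1: Advance $t_{2d}$. Whenever a dial overflows, advance the preceding dial, if there is one. If $t_{d+1}$ overflows, also increase $e$ by one. If $t_1$ overflows, increase $f$ by one. Wait if necessary, so that this takes at least $e$ machine steps.

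Step 2: *Update* the banks one after another. If $f$ has changed, an update sends 1 to the first register. It then displays all dials from the first changed entry of the label onward. It does not touch the registers of earlier entries.

The labels increase lexicographically, and the first $d+1$ entries determine $e$. The first register of an updated bank holds $1-\lambda^{f-1}$. Since $f\le e$, a round takes between $e$ and $C_1e$ steps for some integer $C_1$.

To measure time between updates, give each bank $s+1$ more registers, called its *ramps*. Group the steps above into *ticks* of $2C_1$ steps. Insert idle steps so that Step 1 and each update fill a whole positive number of ticks.

Extend every tick by one *service* step for each ramp. The service sends 0 if the tick belongs to an update of that ramp's bank, and sends 1 otherwise. The finite control counts the steps in a tick, so every closed path of states contains a service of every ramp.

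A *rest period* of a bank is a maximal interval of time outside its updates. Each such period lies within two consecutive rounds, so it has at most $e+C$ ticks, where $e$ belongs to the displayed label. The ramps of the bank start the period at values at most $\lambda$. Therefore

$$\text{each service in a rest period raises its ramp by at least } c\lambda^e. \tag{8}$$

Apply Lemmas 3 and 2 to this machine. Translate the starting point to the origin and scale the constraints to have integer coefficients. Call the result the *clock system*.

A round takes $\Theta(e)$ iterations of the relaxation method on this system. Also, $\theta^{(k)}\ge(5\kappa-0.1)/\sqrt2>1$ for all $k$. Hence $R_k^2$ eventually becomes negative for every $R$, and the system is infeasible.

### Reading the Clock

**Lemma 4:**

Consider the clock system, and let $N\ge2$. For any $s$ or fewer indices $0\le k_1<k_2<\dots\le N$, there is a vector $u$ with

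$$u^T(x_{k_{i+1}}-x_{k_i})\ge k_{i+1}-k_i\ \text{ for all } i,\qquad \|u\|\le CN(\log N)^{s/d}.$$

**Proof:**

Iteration $k$ is the one that leads from $x_k$ to $x_{k+1}$. Let $E$ and $F$ be the values of $e$ and $f$ after Step 1 of the round containing iteration $N$. Put $X=\rho^E$ and $Y=\rho^F$.

If $E\ge3$, at least $\rho^{(E-1)d}$ rounds of length at least $E-1$ have been completed. If $F\ge2$, then $e$ has been increased at least $\rho^{(F-1)d}$ times. Thus in all cases

$$EX^d\le CN,\qquad Y^d\le CE\le C\log N. \tag{9}$$

*Choice of coordinates.* Updates of different banks are disjoint in time. So there is a bank whose updates contain none of the iterations $k_i$. In the same way, this bank has a ramp whose services contain none of them.

Let $\varphi_0,\dots,\varphi_{2d}$ be the registers of this bank, and let $\varphi_{2d+1}$ be this ramp. They are affine functions of $x$ with values in $[0,1]$ at every $x_{k_i}$.

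We need one more function. Join the control variables by arrows $U_v\to V_v\to W_\varepsilon\to U_{v'}$, omitting the moves that belong to a service of the chosen ramp. The resulting graph is acyclic.

Assign numbers in $[0,1]$ to the control points $U_v=3$, $V_v=4$ and $W_\varepsilon=3$, strictly increasing along the arrows. Extend this linearly in the control variables to a function $\varphi_{2d+2}$. The intermediate point in Lemma 2 has control variables a fraction $\tau/5\in[0.5,0.52]$ of the way from $V_v=4$ to $W_\varepsilon=3$. Hence $\varphi_{2d+2}$ stays in $[0,1]$ and rises by at least $c$ in each iteration outside the services of the chosen ramp.

*Levels.* For two consecutive chosen indices $j<k$, define their *level* $\ell$ as follows.

- If they lie in different rest periods of the bank, $\ell\in\{0,\dots,2d\}$ is the first position where the two displayed labels differ.
- If they lie in one rest period, with a service of the chosen ramp between them, $\ell=2d+1$.
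- Otherwise, $\ell=2d+2$.

The functions $\varphi_0,\dots,\varphi_{\ell-1}$ have exactly the same values at $x_j$ and $x_k$, because these registers were not touched in between. For $\Delta=\varphi_\ell(x_k)-\varphi_\ell(x_j)$, we claim that

$$\Delta\ge1/G_\ell\quad\text{and}\quad k-j\le K_\ell\,\Delta, \tag{10}$$

with the following values.

| Level $\ell$ | $G_\ell$ | $K_\ell$ |
|---|---|---|
| $0,\dots,d$ | $CY$ | $CNY$ |
| $d+i$, where $1\le i\le d$ | $CX$ | $CEX^{d-i+1}$ |
| $2d+1$ | $CX$ | $CEX$ |
| $2d+2$ | $C$ | $C$ |

The first row follows from $k-j\le N$, using the value $1-\lambda^{f-1}$ for $\ell=0$ and (7) otherwise.

In the second row, the two labels have the same $e$. Suppose their entries $t_{d+i}$ differ by $\nu\ge1$. Then (7) gives $\Delta\ge c\nu/X$. The labels are fewer than $(\nu+1)(qX)^{d-i}$ rounds apart, and a bank lags by at most one round. So $k-j\le CE\nu X^{d-i}$.

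The third row follows from (8), since a rest period has at most $CE$ iterations. The last row follows from the construction of $\varphi_{2d+2}$.

*Weights.* Call a level *active* if it is the level of some consecutive pair. At most $s-1$ levels are active. Give the other levels weight $M_\ell=0$. For the active levels, in decreasing order, define

$$M_\ell=K_\ell+G_\ell\sum_{\ell'>\ell}M_{\ell'}.$$

Let $u$ be the gradient of $\sum M_\ell\varphi_\ell$. For a pair of level $\ell$, each later function can drop by at most 1. Thus (10) gives

$$u^T(x_k-x_j)\ge M_\ell\Delta-\sum_{\ell'>\ell}M_{\ell'}\ge K_\ell\Delta\ge k-j.$$

It remains to bound the norm. Solving the recursion, we get

$$\sum_\ell M_\ell=\sum_{\ell\text{ active}}K_\ell\prod_{\substack{\ell'<\ell\\ \ell'\text{ active}}}(1+G_{\ell'}).$$

Each product has at most $s-2$ factors. The terms are bounded as follows.

- For $\ell\le d$, the term is at most $CNY^s$.
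- For $\ell=d+i$ with $1\le i\le d$, at most $i-1$ factors involve $X$. The term is at most $CEX^dY^s$.
- For the last two levels, the term is at most $CEX^{s-1}Y^s\le CEX^dY^s$.

By (9), $\|u\|\le CNY^s\le CN(\log N)^{s/d}$. ∎

## The Lower Bound

**Theorem 2:**

Let $s\ge1$, let $\eta>0$, and let $\alpha\in[0,1)$ be rational. There are an infeasible system (1) with integer coefficients and a constant $c>0$, both depending only on $s$, $\eta$ and $\alpha$, such that

$$T_s(R)\ge \frac{cR}{(\log R)^{\eta}}$$

for all sufficiently large $R$, however ties are broken.

**Proof:**

Take the clock system built with $s+1$ in place of $s$, and with $d\ge(s+1)\max(1,1/\eta)$.

Let $N\ge2$, choose any $s$ indices up to $N$, and add the index 0. Lemma 4 gives a vector $u$ with $\|u\|\le CN(\log N)^\eta$. Put $z=\Lambda u$. For consecutive distinct chosen indices $j<k$,

$$\pi_k(z)-\pi_j(z)=\|x_k\|^2-\|x_j\|^2+R_j^2-R_k^2-2z^T(x_k-x_j)\le(C-2\Lambda)(k-j).$$

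A sufficiently large constant $\Lambda$ makes this negative.

Now take $N=\lfloor cR/(\log R)^\eta\rfloor$ with $c$ small. Then $\|z\|<R$, so $\pi_0(z)<0$. Thus $z$ satisfies (3). The indices were arbitrary, so $T_s(R)>N$. ∎

On this system $T_D=O(R)$, so $s$ balls improve on Drezner's test by a factor of at most $O((\log R)^\eta)$. The theorem also covers the bounded variables of [6]. For large $R$, the iterates never leave the cube inscribed in the initial ball, so adding its faces as constraints changes nothing.

One might hope to use the same balls more cleverly than (3) does. The next theorem excludes this for rules that, like the nestled ball principle, are valid for any choice of violated constraints.

**Theorem 3:**

Let $n\ge3$ and $0=k_1<\dots<k_s$. Suppose that some $z$ satisfies all the inequalities (3) strictly. Then the same $s$ balls occur, in the same order, in a run on a system with a solution in the initial ball, if that run may use any violated constraint at each iteration.

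**Proof:**

Perturb $z$ so that it is not a center. It suffices to join two consecutive chosen balls, with indices $j<k$, using constraints that hold at $z$. Let $A=\|x_j-z\|$, $B=\|x_k-z\|$ and $S=R_j^2-R_k^2$. Then $0<S<A^2-B^2$. Let $M$ be a large even integer.

First take $M$ equal steps straight toward $z$, of total length $\xi\in(0,A-B)$. The constraints producing these steps hold at $z$. They lower the squared radius by $(1-\alpha^2)\xi^2/(\omega^2M)$.

Then take $M$ steps on hyperplanes through $z$, each reducing the distance to $z$ by the same factor, and ending at distance $B$. By (2), they lower the squared radius by $(A-\xi)^2-B^2$. By continuity, some $\xi$ makes the total decrease exactly $S$, and then $(A-\xi)^2=B^2+S+O(1/M)$.

In the second stage, the ratio of the violation to the distance from $z$ is therefore $\Theta(M^{-1/2})$. Each step turns $x-z$ through a common angle $\psi=\Theta(M^{-1/2})$, in any direction we like. Since $n\ge3$, two steps can produce any turn of at most $2\psi$. Since $M\psi\to\infty$, we can end exactly at $x_k$. ∎

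The point $z$ in the proof of Theorem 2 satisfies (3) strictly. Its lower bound therefore holds for every stopping rule that decides from the centers and radii of the initial ball and $s$ other balls, and that is valid for any choice of violated constraints.

## Comparison and Further Questions

Table 1 collects the bounds. Its entry for $T_D$ in the last column comes from the system $x\le-1$, $x\ge1$. There $|x_k|\ge1$ for $k\ge1$, while $R-R_k\le Ck/R$.

**Table 1: Iterations on a Fixed Infeasible System as $R\to\infty$**

| Test | Every system | Some system |
|---|---|---|
| Empty ball | $\Theta(R^2)$ | $\Theta(R^2)$ |
| Nestled ball [6] | $O(R)$ | $\Omega(R)$ |
| Any $s\ge2$ balls, $s$ fixed | $o(R)$ | $\Omega(R/(\log R)^\eta)$, for any given $\eta>0$ and rational $\alpha$ |
| Any $2n+2$ balls | $O(1)$ | – |

Theorem 1 shows that several features of the example are forced. For $s\ge2$, any system satisfying Theorem 2 must have $2n+2>s$ and $n\ge1/\eta$. It must also contain an infeasible subsystem of smaller rank.

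We have not tried to minimize the dimension. The example stores its tapes in exponentially small coordinates, so it says nothing about floating-point runs. Two questions remain open here: the best power of $\log R$ in a given dimension, and whether the exponent $\gamma$ in Theorem 1(c) can be chosen independently of the system.
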